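\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\sC}{\mathscr C}
\newcommand{\sK}{\mathscr K}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hatm}{\widehat m}
\newcommand{\hC}{\widehat C}
\newcommand{\EnKF}{\mathsf{EnKF}}
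\newcommand{\REnKF}{\mathsf{REnKF}}

\title{Sharp Dimension-Free Bounds for Resampled Ensemble Kalman Filters with Nonlinear Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble Kalman filters estimate a high-dimensional state from a small number of runs of a model that is usually nonlinear. For the filter with Gaussian resampling and \emph{linear} dynamics, Al-Ghattas, Bao, and Sanz-Alonso bounded the errors in the mean and covariance by a multiple of $\sqrt{r/N}$, where $N$ is the ensemble size and $r$ is an effective dimension. This paper extends their theorem to dynamics with a nonlinear part of any size $\kappa$, which need only be Lipschitz if the model noise is nondegenerate. Relative to the large-ensemble limit of the filter, both errors are at most of order $\sqrt{r/N}+\kappa r^{3/2}/N$. A lower bound shows that the new term cannot be removed, so that nonlinearity raises the worst-case ensemble size from $r$ to $r^{3/2}$. A refined bound shows that the linear rate persists when there are few observations. In the linear case, our result also removes the dependence on the effective dimension of the observation noise.
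\end{abstract}

\noindent\textbf{Key words.} Ensemble Kalman filter, resampling, nonlinear dynamics, effective dimension, lower bounds

\noindent\textbf{AMS subject classifications.} 62F15, 60G35, 65C35, 60B20

\section{Introduction}

Data assimilation combines a dynamical model with noisy observations in order to track a hidden state. The ensemble Kalman filter ($\EnKF$) \cite{Ev} does so by propagating $N$ particles through the model and correcting them with a gain computed from their sample covariance. Every particle costs one model run per cycle, so it matters how $N$ has to grow with the size of the problem. Al-Ghattas, Bao, and Sanz-Alonso \cite{ABS} studied a variant, $\REnKF$, that redraws the particles from a fitted Gaussian at the start of each cycle. For linear dynamics, they proved that it suffices for $N$ to be large compared with the effective dimensions of the initial and noise covariances. Nonlinear dynamics were treated there only numerically. This paper extends their theorem to nonlinear dynamics and determines the price of the extension.

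\subsection{Error Bounds for Ensemble Kalman Filters}

Most of what is known about the role of dimension concerns linear models. Bounds in terms of effective dimension were obtained for a single update in \cite{AS} and over several cycles in \cite{ABS}, building on the continuity estimates in \cite{KM}. The paper \cite{MT} treats a filter with inflation and projection. Two recent works give bounds that are uniform in time: \cite{DNR} for the stochastic $\EnKF$ with more particles than state variables, and \cite{CSW} for square-root filters without model noise, with an ensemble size set by an effective rank and the number of unstable modes.

For nonlinear models, the $\EnKF$ approaches a mean-field limit at rate $N^{-1/2}$. This was proved in \cite{LMT}, with explicit dependence on moments in \cite{CMSV}, and in a non-asymptotic Wasserstein form for general transport filters in \cite{JBHM}. These are the closest nonlinear results to ours. They couple the particles to independent copies of the limit, and they do not determine how $N$ must scale with the dimension. There is an obstacle to doing so by such pathwise comparisons. A nonlinear map can be sensitive to covariance errors in Frobenius norm, and that error is of order $r/\sqrt N$ already for $N$ samples from $\Nc(0,I_r)$. An argument that requires it to be small needs $N\gg r^2$.

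Other work addresses different questions, such as the distance from the mean-field limit to the true filter \cite{CHSV,CMSV}, signal tracking with inflation \cite{SW}, and consistency of a different resampled algorithm \cite{Ru}.

\subsection{Our Contributions}

We consider dynamics $\Psi(u)=Au+\psi(u)$, where the size $\kappa$ of $\psi$ need not be small. We compare $\REnKF$ with its large-ensemble limit, the Gaussian projected filter, which is the Kalman filter when $\psi=0$.

\begin{itemize}
\item Theorem \ref{thm:main} and Corollary \ref{cor:main} bound the errors in the mean and covariance by a multiple of $\sqrt{r/N}+\kappa r^{3/2}/N$, in the same norms as \cite{ABS}. The theorem also gives the dependence on the number of observed directions and bounds the bias. The case $\kappa=0$ contains the main theorem of \cite{ABS} and removes its dependence on the effective dimension of the observation noise.
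\item Theorem \ref{thm:lower} gives matching lower bounds, for the mean at every $\kappa\le1$ and for the covariance when $\kappa$ is of order one. In particular, the rate $\sqrt{r/N}$ is false for nonlinear dynamics, even smooth ones.
\item Proposition \ref{prop:lip} shows that some structural assumption on $\psi$ is needed. For arbitrary Lipschitz dynamics with degenerate noise, no dimension-free rate holds.
\end{itemize}

The proof treats fluctuation and bias separately. We control the fluctuations by differentiating the whole algorithm with respect to its Gaussian inputs. The covariance fluctuates by $r/\sqrt N$ in Frobenius norm, but we show that this has only a second-order effect on the expected forecast. What propagates at first order is the Frobenius norm of the covariance \emph{bias}, which is of order $r^{3/2}/N$.

Several ingredients come from earlier work. Separating concentration from bias is a standard approach to functionals of sample covariances \cite{KZ}. The downward bias of the analysis covariance is well known \cite{FB}, as is the ensemble-space form of the update \cite{Ti}. Our probabilistic tools are Gaussian interpolation, Pisier's inequality \cite{Pi}, and the matrix inequality of Bandeira, Boedihardjo, and van Handel \cite{BBH}.

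\subsection{Outline}

Section \ref{sec:setting} describes the model, the algorithm, and its limit. Section \ref{sec:bounds} states the upper bounds and Section \ref{sec:sharp} the lower bounds. Section \ref{sec:proof} proves the main theorem, and Section \ref{sec:concl} lists open questions. The appendices contain the proofs of the lower bounds and some technical results.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius norm of a matrix, tensor, or linear map is $|\cdot|_F$, with inner product $\langle\cdot,\cdot\rangle$. For a random vector or matrix, $\|X\|_q=(\E|X|^q)^{1/q}$ and $\sd(X)=(\E|X-\E X|_F^2)^{1/2}$. The integral of $\varphi$ against a measure $\pi$ is $\pi(\varphi)$. The Jacobian of $\psi$ is $D\psi$. For scalar $f$, the tensor of partial derivatives of order $i$ is $\nabla^if$, with entries $\nabla_af$, $\nabla_{ab}f$, and so on. The effective dimension of $Q\succeq0$ is $r_2(Q)=\Tr(Q)/|Q|$, with $r_2(0)=1$.

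\section{Problem Setting and the Resampled Filter}\label{sec:setting}

The state $u^{(j)}\in\R^d$ and the observation $y^{(j)}\in\R^k$ obey
\[
u^{(0)}\sim\Nc(\mu^{(0)},\Sigma^{(0)}),\qquad u^{(j)}=\Psi(u^{(j-1)})+\xi^{(j)},\qquad y^{(j)}=Hu^{(j)}+\eta^{(j)},
\]
with independent noises $\xi^{(j)}\sim\Nc(0,\Xi)$ and $\eta^{(j)}\sim\Nc(0,\Gamma)$. Here $\Sigma^{(0)},\Xi\succeq0$ and $\Gamma\succ0$. As in \cite{ABS}, the data are a fixed sequence, and expectations refer to the randomness of the algorithm. We use the gain and covariance-update operators of \cite{KM},
\[
\sK(C)=CH^\top(HCH^\top+\Gamma)^{-1},\qquad \sC(C)=(I-\sK(C)H)C.
\]

\begin{algo}[$\REnKF$, \cite{ABS}]\label{alg}
Set $\hmu^{(0)}=\mu^{(0)}$ and $\hS^{(0)}=\Sigma^{(0)}$. Cycle $j\ge1$ has three steps, in which $1\le n\le N$ and all draws are independent given the past.
\begin{enumerate}
\item \textbf{Resampling.} Draw $u_n\sim\Nc(\hmu^{(j-1)},\hS^{(j-1)})$.
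\item \textbf{Forecast.} Draw $\xi_n\sim\Nc(0,\Xi)$ and put $\widehat u_n=\Psi(u_n)+\xi_n$. Let $\hatm^{(j)}$ and $\hC^{(j)}$ be the sample mean and covariance of these particles.
\item \textbf{Analysis.} Draw $\eta_n\sim\Nc(0,\Gamma)$. Output the sample mean $\hmu^{(j)}$ and covariance $\hS^{(j)}$ of the particles $\widehat u_n+\sK(\hC^{(j)})(y^{(j)}+\eta_n-H\widehat u_n)$.
\end{enumerate}
Sample covariances are normalized by $N-1$.
\end{algo}

Replacing sample moments by exact ones gives the \emph{Gaussian projected filter} \cite{CRS,CHSV}. It is the sequence $\pi^{(j)}=\Nc(\mu^{(j)},\Sigma^{(j)})$ defined by
\begin{equation}\label{eq:gpf}
\begin{aligned}
m^{(j)}&=\pi^{(j-1)}(\Psi),& C^{(j)}&=\Cov_{\pi^{(j-1)}}(\Psi)+\Xi,\\
\mu^{(j)}&=m^{(j)}+\sK(C^{(j)})(y^{(j)}-Hm^{(j)}),\qquad& \Sigma^{(j)}&=\sC(C^{(j)}).
\end{aligned}
\end{equation}
For linear $\Psi$ this is the Kalman filter, and $\pi^{(j)}$ is the filtering distribution. For nonlinear $\Psi$ it generally differs from the filtering distribution, by an amount that does not depend on $N$; see \cite{CHSV}. Our subject is the error caused by the finite ensemble.

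\section{Non-asymptotic Error Bounds}\label{sec:bounds}

\subsection{Setting and Preliminaries}

\begin{assumption}\label{ass}
We have $\Psi(u)=Au+\psi(u)$. For some $r\ge r_2(\Sigma^{(0)})\vee r_2(\Xi)$ and $\kappa\ge0$, one of the following conditions holds for all $u,v\in\R^d$.
\begin{itemize}
\item[(L)] $|\psi(u)-\psi(v)|\le\kappa\,|\Xi(u-v)|$.
\item[(S)] $\psi$ is of class $C^3$, $|D\psi(u)|_F\le\kappa\sqrt r$, and $|\nabla^i\langle v,\psi\rangle(u)|_F\le\kappa|v|$ for $i=1,2,3$.
\end{itemize}
\end{assumption}

Linear models satisfy both conditions with $\kappa=0$. If $\Xi\succeq\sigma I$, then every Lipschitz $\psi$ satisfies (L) with $\kappa=\operatorname{Lip}(\psi)/\sigma$. For general $\Xi$, the same holds for every Lipschitz $\R^d$-valued function of the eigenmodes of $\Xi$ with eigenvalue at least $\sigma$. In this case $d$ may be arbitrarily large compared with $r$.

Condition (S) trades noise for smoothness and allows $\Xi=0$. For example, suppose that each component of $\psi$ depends on at most $b$ coordinates, that each coordinate enters at most $b$ components, and that the partial derivatives of orders one to three are bounded by $M$. Then Cauchy--Schwarz gives (S) with $r=d$ and $\kappa=b^2M$.

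The observations enter our bounds through
\[
\Lambda=H^\top\Gamma^{-1}H,\qquad s=r\wedge r_2(\Lambda),\qquad \iota^{(j)}=H^\top\Gamma^{-1}(y^{(j)}-Hm^{(j)}).
\]
Thus $s\le r\wedge k$ is an effective number of observed directions, and $\iota^{(j)}$ is a weighted innovation. Finally, set
\begin{equation}\label{eq:beta}
\beta=\frac{s\sqrt r+r\,\ell_N}{N},\qquad
\ell_N=\begin{cases}\log N&\text{under (L)},\\ 1&\text{under (S)}.\end{cases}
\end{equation}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $N\ge r\vee2$, $j\ge1$, and $q\ge1$. Let $\Theta$ be an upper bound for $\kappa\beta$ and for
\begin{equation}\label{eq:params}
|\Sigma^{(0)}|,\quad|A|,\quad|\Xi|,\quad|\Lambda|,\quad\kappa,\quad\max_{l\le j}|\iota^{(l)}|.
\end{equation}
Then the output of Algorithm \ref{alg} and the moments in \eqref{eq:gpf} satisfy
\begin{align}
\|\hmu^{(j)}-\mu^{(j)}\|_q+\|\hS^{(j)}-\Sigma^{(j)}\|_q&\le c\Bigl(\sqrt{\frac rN}+\kappa\beta\Bigr),\label{eq:main}\\
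|\E\hmu^{(j)}-\mu^{(j)}|+|\E\hS^{(j)}-\Sigma^{(j)}|&\le c\Bigl(\frac rN+\kappa\beta\Bigr),\label{eq:bias}
\end{align}
where $c$ depends only on $\Theta$, $j$, and $q$.
\end{theorem}

Since $s\le r$ and $\log N=\log r+\log(N/r)\le\sqrt r+\sqrt{N/r}$, we always have $\beta\le2r^{3/2}/N+\sqrt{r/N}$. This gives a bound that is free of logarithms and of $s$.

\begin{corollary}\label{cor:main}
Let Assumption \ref{ass} hold, and let $N\ge2\vee r\vee\kappa r^{3/2}$. Then
\[
\|\hmu^{(j)}-\mu^{(j)}\|_q+\|\hS^{(j)}-\Sigma^{(j)}\|_q\le c\Bigl(\sqrt{\frac rN}+\kappa\,\frac{r^{3/2}}N\Bigr),
\]
where $c$ depends only on $j$, $q$, and an upper bound for the quantities in \eqref{eq:params}.
\end{corollary}

\begin{remark}[Linear Dynamics]
Take $\kappa=0$ and $r=r_2(\Sigma^{(0)})\vee r_2(\Xi)$. The main theorem of \cite{ABS} assumes $N\ge r\vee r_2(\Gamma)$ and gives the rate $\sqrt{(r\vee r_2(\Gamma))/N}$, with constants that also depend on $|\Gamma|$. Theorem \ref{thm:main} implies that result, and involves neither $r_2(\Gamma)$ nor $|\Gamma|$. As in \cite{ABS}, the constant for the covariance can be taken independent of the data. Indeed, for $\kappa=0$ the law of $\hS^{(j)}$ does not depend on the data, so we may choose data with $\iota^{(l)}=0$.
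\end{remark}

\begin{remark}[Few Observations]
Suppose that $s\le\sqrt N$, as is the case if $k\le\sqrt N$. Under (S) we then have $\beta\le2\sqrt{r/N}$. Under (L) we have $\beta\le3\sqrt{r/N}$, provided that also $N\ge r\log^2r$. In these cases the rate $\sqrt{r/N}$ holds for nonlinear dynamics.
\end{remark}

\begin{remark}[Square-Root Updates]\label{rem:sqrt}
Theorem \ref{thm:main} also holds when the analysis step is replaced by $\hmu^{(j)}=\hatm^{(j)}+\sK(\hC^{(j)})(y^{(j)}-H\hatm^{(j)})$ and $\hS^{(j)}=\sC(\hC^{(j)})$. The change needed in the proof is given at the end of Section \ref{sec:proof}.
\end{remark}

\begin{remark}[Dependence on Time and Data]
Two limitations of \cite{ABS} remain. The constants grow with $j$, and they depend on the size of the innovations. When $\kappa>0$, the second applies to the covariance as well as the mean. For data drawn from the model, $|\iota^{(j)}|^2$ is on average at least $\Tr\Lambda$, so for such data the constants are dimension-free only if $\Tr\Lambda$ stays bounded.
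\end{remark}

\section{Sharpness of the Bounds}\label{sec:sharp}

Two explicit models show that neither the new term in \eqref{eq:main} nor a structural assumption on $\psi$ can be dropped. The proofs are in Appendix \ref{app:lower}.

\subsection{Effects of Nonlinearity and Number of Observations}

Fix integers $1\le s\le p$ and $\kappa\in[0,1]$, and put $r=d=p+3$. Write the state as $u=(x,a_1,a_2,a_3)$ with $x\in\R^p$. Let $H$ select the first $s$ coordinates of $x$, and take $\mu^{(0)}=0$, $\Sigma^{(0)}=\Xi=I_d$, $\Gamma=I_s$, and $y^{(j)}=0$. The dynamics are
\begin{equation}\label{eq:example}
\Psi(u)=\bigl(0,\ \kappa(\phi(x)-\rho),\ a_1,\ \kappa\cos a_1\bigr),\qquad \phi(x)=\sqrt{p+|x|^2}.
\end{equation}
Here $\rho$ is the mean of $\phi$ under $\Nc(0,\Sigma_x)$, where $\Sigma_x=\operatorname{diag}(\frac12I_s,I_{p-s})$.

\begin{theorem}\label{thm:lower}
This model has $|A|=|\Lambda|=1$ and $\iota^{(j)}=0$, and it satisfies both (L) and (S) with constant $4\kappa$. There is a universal $c>0$ such that, for every $N\ge r$,
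\[
\E|\hmu^{(2)}-\mu^{(2)}|\ge c\Bigl(\sqrt{\frac rN}+\kappa\,\frac{s\sqrt r}N\Bigr).
\]
If in addition $\kappa s\sqrt r\le cN$, then
\[
\E|\hS^{(3)}-\Sigma^{(3)}|\ge c\Bigl(\sqrt{\frac rN}+\kappa^2\,\frac{s\sqrt r}N\Bigr).
\]
\end{theorem}

Under (S), the bound \eqref{eq:main} for the mean is therefore sharp jointly in $r$, $s$, $N$, and $\kappa\le1$. Taking $s=p$ shows that Corollary \ref{cor:main} is sharp under either condition. Among ensembles with $N\ge r$, a mean error $\varepsilon\le1$ requires in the worst case, and is achieved by, a size of order
\[
\frac r{\varepsilon^2}+\frac{\kappa\,r^{3/2}}{\varepsilon}.
\]
The mechanism is that the analysis step underestimates the variance by about $s/N$ in each of $p$ directions. This is negligible in operator norm. However, it shortens a typical particle by about $s\sqrt r/N$, and a nonlinear model can detect that change.

\subsection{Lipschitz Dynamics with Degenerate Noise}

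\begin{proposition}\label{prop:lip}
For every $N\ge2$ there is a model with $\Xi=0$, $H=0$, $|\Sigma^{(0)}|=1$, $r_2(\Sigma^{(0)})=3$, and $\operatorname{Lip}(\Psi)\le\sqrt2$ for which $|\hmu^{(2)}-\mu^{(2)}|\ge1/2$ almost surely.
\end{proposition}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We argue by induction over the cycles. Along with \eqref{eq:bias}, the induction carries a bound on the covariance bias in Frobenius norm and bounds on the derivatives of the ensemble with respect to its Gaussian inputs. Subsection \ref{ss:prelim} sets up these bounds and treats the analysis step. Subsections \ref{ss:base} and \ref{ss:ind} treat the first forecast and the later ones.

We write $a\lesssim b$ if $a\le cb$, where $c$ depends only on $\Theta$, $j$, and the order of any moment involved. The letter $W$ denotes a random variable with $W\ge1$ and $\|W\|_q\lesssim1$ for every $q$. It may change from line to line. By H\"older's inequality, sums and products of such variables are of the same kind. Put $\alpha=r/N+\kappa\beta$. Our hypotheses give
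\begin{equation}\label{eq:basic}
\alpha\lesssim1,\qquad\alpha\lesssim\beta,\qquad|D\psi|\lesssim\kappa,\qquad|D\psi|_F\lesssim\kappa\sqrt r.
\end{equation}
Under (L), the last two bounds hold because $D\psi=J\Xi$, where $J=(D\psi)\Xi^{\dagger}$ satisfies $|J|\le\kappa$, and $|\Xi|_F^2\le|\Xi|^2r$.

We may assume that $\psi$ is smooth, with bounded derivatives of every positive order. Indeed, mollification preserves (L) and (S) and approximates $\psi$ uniformly. For fixed $d$ and $N$, the quantities in \eqref{eq:gpf} then converge. So do the outputs in Lemma \ref{lem:rep} below, which are dominated by a fixed polynomial in the Gaussian inputs. The bounds therefore pass to the limit.

\subsection{Preliminary Results}\label{ss:prelim}

\begin{lemma}[Limiting Covariances]\label{lem:limit}
For $j\ge1$ we have $|C^{(j)}|\lesssim1$ and $c_0\Xi\preceq\Sigma^{(j)}\preceq C^{(j)}$, where $c_0>0$ and $1/c_0\lesssim1$.
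\end{lemma}

\begin{proof}
The Poincar\'e inequality gives $|C^{(j)}|\le\operatorname{Lip}(\Psi)^2|\Sigma^{(j-1)}|+|\Xi|$, and clearly $C^{(j)}\succeq\Xi$. Apply \eqref{eq:sandwich} and induct on $j$.
\end{proof}

We next write the algorithm as a function of independent Gaussians. Let $o=N^{-1/2}(1,\dots,1)^\top\in\R^N$, and choose $O\in\R^{N\times(N-1)}$ so that $[\,o\ \,O\,]$ is orthogonal. Put $e^{(j)}=\hmu^{(j)}-\mu^{(j)}$. In cycle $j$, let $X$ and $Y$ be the $d\times N$ matrices with columns
\[
X_n=(u_n-\mu^{(j-1)})/\sqrt N,\qquad Y_n=(\widehat u_n-m^{(j)})/\sqrt N.
\]
Let $\psi_0=\psi-\pi^{(j-1)}(\psi)$, and let $\Phi$ have columns $\psi_0(u_n)/\sqrt N$. Define
\[
F=\sqrt{\tfrac N{N-1}}\,YO,\qquad T=(F^\top\Lambda F)^{1/2},\qquad R=(I+T^2)^{-1}.
\]
Then $\hatm^{(j)}-m^{(j)}=Yo$ and $\hC^{(j)}=FF^\top$.

\begin{lemma}[Gaussian Representation]\label{lem:rep}
The law of the algorithm's means and covariances is unchanged if cycle $j$ is generated as follows, from new independent standard Gaussian matrices $Z,Z',Z''$ with $N$ columns:
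\begin{align}
X&=\begin{cases}(\Sigma^{(0)})^{1/2}Z/\sqrt N,&j=1,\\ e^{(j-1)}o^\top+U^{(j-1)}Z/\sqrt N,&j\ge2,\end{cases}\label{eq:X}\\
Y&=AX+\Phi+\Xi^{1/2}Z'/\sqrt N,\label{eq:Y}\\
U^{(j)}&=FR\bigl(I+TZ''O/\sqrt{N-1}\bigr),\qquad \hS^{(j)}=U^{(j)}(U^{(j)})^\top,\label{eq:U}\\
e^{(j)}&=Yo+FR\bigl(F^\top(\iota^{(j)}-\Lambda Yo)+TZ''o/\sqrt N\bigr)-\Sigma^{(j)}\iota^{(j)}.\label{eq:e}
\end{align}
Here $Z''$ has $N-1$ rows, and so does $Z$ when $j\ge2$. Moreover, $\E[\hS^{(j)}\mid Y]=\sC(\hC^{(j)})$.
\end{lemma}

\begin{proof}
Formulas \eqref{eq:X} and \eqref{eq:Y} restate the resampling and forecast steps. By Lemma \ref{lem:update}, the gain is $K=FRF^\top H^\top\Gamma^{-1}$, so $(I-KH)F=FR$. Given the forecast and the past, the vectors $F^\top H^\top\Gamma^{-1}\eta_n$ are independent with law $\Nc(0,T^2)$. They may therefore be replaced by the columns of $TZ''$. Multiplying the matrix of analysis particles by $O/\sqrt{N-1}$ gives \eqref{eq:U}. Averaging its columns and subtracting $\mu^{(j)}=m^{(j)}+\Sigma^{(j)}\iota^{(j)}$ gives \eqref{eq:e}. Finally, $\E[\hS^{(j)}\mid Y]=FR(I+T^2)RF^\top=FRF^\top=\sC(\hC^{(j)})$.
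\end{proof}

Let $G$ be the standard Gaussian vector formed by the entries of all these matrices up to cycle $j$. The matrices in Lemma \ref{lem:rep} are locally Lipschitz functions of $G$ with polynomial growth; for $T$ this follows from Lemma \ref{lem:AY}. For such a function $M$, we write $\partial_iM$ for its partial derivatives in $G$, and $\partial_gM=\sum_ig_i\partial_iM$.

\begin{definition}\label{def:tame}
Such a matrix or column vector $M$ is \emph{tame} if, almost surely,
\begin{equation}\label{eq:tame}
|M|\le W,\qquad|\partial_gM|_F\le W|g|/\sqrt N\quad\text{for all }g.
\end{equation}
It is \emph{$r$-tame} if, in addition,
\begin{equation}\label{eq:rtame}
|M|_F\le W\sqrt r,\qquad\sum_i|(\partial_iM)a|^2\le W\,\frac rN\,|a|^2\quad\text{for all }a.
\end{equation}
The variable $W$ does not depend on $g$ or $a$.
\end{definition}

The derivative bound in \eqref{eq:tame} controls the operator norm of the map $g\mapsto\partial_gM$. Hence, for tame $M$ and every linear map $\mathcal L$, which may be random,
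\begin{equation}\label{eq:ideal}
\sum_i|\mathcal L(\partial_iM)|_F^2\le W|\mathcal L|_F^2/N.
\end{equation}

\begin{lemma}[Operations on Tame Matrices]\label{lem:calc}\leavevmode
\begin{enumerate}
\item[(i)] Tameness is preserved by sums, products, transposition, and the maps $M\mapsto(M^\top M)^{1/2}$ and $M\mapsto(I+M^\top M)^{-1}$. A deterministic matrix of norm $\lesssim1$ is tame. So is $Z/\sqrt N$, if $Z$ is a block of $G$ with at most $N$ rows and columns.
\item[(ii)] The class of $r$-tame matrices is closed under sums, left multiplication by deterministic matrices of norm $\lesssim1$, and right multiplication by tame matrices. It contains the deterministic vectors of norm $\lesssim1$.
\item[(iii)] If $M$ has $N$ columns and satisfies the derivative bounds in \eqref{eq:tame} and \eqref{eq:rtame}, then $M-\E M$ is $r$-tame.
\item[(iv)] The matrices $(\Sigma^{(0)})^{1/2}Z/\sqrt N$ and $\Xi^{1/2}Z'/\sqrt N$ are $r$-tame. If $X$ is tame, then $\Phi-\E\Phi$ is $r$-tame.
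\end{enumerate}
\end{lemma}

\begin{proof}
(i) Use the product rule, Lemma \ref{lem:AY}, and the formula $\partial(S^{-1})=-S^{-1}(\partial S)S^{-1}$ with $S=I+M^\top M\succeq I$. The last claim follows from the standard bound $\|Z\|_q\lesssim\sqrt N$.

(ii) Only right multiplication needs an argument. Let $V$ be $r$-tame and $M$ tame. Then $VM$ is tame, $|VM|_F\le|V|_F|M|$, and
\[
\sum_i|\partial_i(VM)a|^2\le2\sum_i|(\partial_iV)Ma|^2+2\sum_i|V(\partial_iM)a|^2\le W\frac rN|Ma|^2+\frac WN|V|_F^2|a|^2.
\]
For the second sum we used \eqref{eq:ideal} with $\mathcal L(B)=VBa$. Both terms are at most $Wr|a|^2/N$.

(iii) Let $G'$ be an independent copy of $G$, and put $M'=\partial_{G'}M$. Condition on $G$. For a unit vector $a$, the variable $|M'a|$ has mean at most $W\sqrt{r/N}\le W$, and it is a $W/\sqrt N$-Lipschitz function of $G'$. Gaussian concentration and a $1/2$-net of the unit sphere with at most $5^N$ points give $\E[\,|M'|\mid G]\le W$. Summing \eqref{eq:rtame} over a basis gives $\E[\,|M'|_F^2\mid G]\le Wr$. Both norms of $M'$ are $W/\sqrt N$-Lipschitz in $G'$, so their higher moments obey the corresponding bounds. Pisier's inequality (Theorem \ref{thm:gauss}) transfers these bounds to $M-\E M$.

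(iv) For $M=Q^{1/2}Z/\sqrt N$ we have $|\partial_gM|_F^2\le|Q||g|^2/N$ and $\sum_i|(\partial_iM)a|^2=\Tr(Q)|a|^2/N$, so (iii) applies. Next, the columns of $\partial_g\Phi$ are $D\psi(u_n)\partial_gX_n$, so $|\partial_g\Phi|_F\lesssim|\partial_gX|_F$. Also, $(\partial_i\Phi)a=\mathcal L(\partial_iX)$, where $\mathcal L(B)=\sum_na_nD\psi(u_n)B_n$. By \eqref{eq:basic},
\[
|\mathcal L|_F^2=\sum_na_n^2|D\psi(u_n)|_F^2\lesssim r|a|^2.
\]
Now apply \eqref{eq:ideal} and (iii).
\end{proof}

\begin{lemma}[Fluctuations]\label{lem:fluct}
If $z$ is an $r$-tame vector, then $\|z-\E z\|_q\lesssim\sqrt{r/N}$. If $V$ is $r$-tame with $d$ rows and $\delta=VV^\top-\E[VV^\top]$, then
\[
\|\delta\|_q\lesssim\sqrt{\frac rN},\qquad \sd(\delta)\lesssim\frac r{\sqrt N},\qquad|\E[\delta\Lambda\delta]|\lesssim\frac sN,\qquad|\E[\delta\Lambda\delta]|_F\lesssim\frac{s\sqrt r}N.
\]
\end{lemma}

\begin{proof}
Given $G$, the Gaussian vector $\partial_{G'}z$ has mean square at most $Wr/N$. Pisier's inequality gives the first claim.

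The matrix $S=VV^\top$ is tame. Write $V_i=\partial_iV$, $S_i=V_iV^\top+VV_i^\top$, and $\mathcal V=\sum_iS_i^2$. For a unit vector $v$, \eqref{eq:rtame} and \eqref{eq:ideal} give
\[
v^\top\mathcal Vv\le2\sum_i|V_iV^\top v|^2+2\sum_i|VV_i^\top v|^2\le W\frac rN|V|^2+\frac WN|V|_F^2.
\]
Applying \eqref{eq:rtame} to each row of $V$ gives $\Tr\mathcal V\le4\sum_i|V_iV^\top|_F^2\le W(r/N)|V|_F^2$. Thus
\begin{equation}\label{eq:V}
|\mathcal V|\le Wr/N,\qquad\Tr\mathcal V\le Wr^2/N.
\end{equation}
Conditionally on $G$, Lemma \ref{lem:matrix} applies to $\sqrt N\,\partial_{G'}S/W$. Pisier's inequality then bounds $\|\delta\|_q$. The Poincar\'e inequality gives $\sd(\delta)^2\le\E\Tr\mathcal V\lesssim r^2/N$.

Let $\Delta=\E[\delta\Lambda\delta]\succeq0$. By the Poincar\'e inequality, \eqref{eq:V}, and \eqref{eq:ideal},
\[
v^\top\Delta v\le\E\sum_i|\Lambda^{1/2}S_iv|^2\lesssim\frac{r\wedge\Tr\Lambda}N\lesssim\frac sN,\qquad
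\Tr\Delta\le\E\Tr(\Lambda\mathcal V)\lesssim\frac{rs}N.
\]
It remains to use $|\Delta|_F^2\le|\Delta|\Tr\Delta$.
\end{proof}

The induction alternates between the \emph{forecast bound}
\begin{equation}\label{eq:F}
Y\text{ is $r$-tame},\qquad|\E\hatm^{(j)}-m^{(j)}|+|\E\hC^{(j)}-C^{(j)}|\lesssim\alpha,\qquad|\E\hC^{(j)}-C^{(j)}|_F\lesssim\beta,
\end{equation}
and the \emph{analysis bound}
\begin{equation}\label{eq:A}
e^{(j)},U^{(j)}\text{ are $r$-tame},\qquad|\E e^{(j)}|+|\E\hS^{(j)}-\Sigma^{(j)}|\lesssim\alpha,\qquad|\E\hS^{(j)}-\Sigma^{(j)}|_F\lesssim\beta.
\end{equation}
The analysis bound contains \eqref{eq:bias}, and together with Lemma \ref{lem:fluct} it gives \eqref{eq:main}.

\begin{lemma}[Analysis Step]\label{lem:analysis}
The forecast bound in cycle $j$ implies the analysis bound in cycle $j$.
\end{lemma}

\begin{proof}
We drop the superscript $j$. By Lemma \ref{lem:calc}(ii), $F$ and $Yo$ are $r$-tame. By part (i) applied to $\Lambda^{1/2}F$, the matrices $T$ and $R$ are tame. Formulas \eqref{eq:U} and \eqref{eq:e} then show that $U$ and $e$ are $r$-tame.

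Put $\bar m=\E\hatm$, $\bar C=\E\hC$, and $\delta=\hC-\bar C$. Since $\E\hS=\E\sC(\hC)$ and $\E\delta=0$, identity \eqref{eq:second} gives
\[
0\preceq\sC(\bar C)-\E\hS\preceq L_{\bar C}\,\E[\delta\Lambda\delta]\,L_{\bar C}^\top.
\]
Here $|L_{\bar C}|\lesssim1$, and both norms are monotone on positive semidefinite matrices. By Lemma \ref{lem:fluct},
\begin{equation}\label{eq:jensen}
|\E\hS-\sC(\bar C)|\lesssim s/N,\qquad|\E\hS-\sC(\bar C)|_F\lesssim s\sqrt r/N.
\end{equation}
By \eqref{eq:first}, $\sC(\bar C)-\Sigma=L_{\bar C}(\bar C-C)L_C^\top$. The two covariance estimates in \eqref{eq:A} follow.

Taking expectations in \eqref{eq:e} gives
\[
\E e=\bigl(I-(\E\hS)\Lambda\bigr)(\bar m-m)+(\E\hS-\Sigma)\iota-\E\bigl[(\sC(\hC)-\sC(\bar C))\Lambda(\hatm-\bar m)\bigr].
\]
The first two terms have norm $\lesssim\alpha$. By \eqref{eq:first}, $|\sC(\hC)-\sC(\bar C)|\le W|\delta|$. H\"older's inequality and Lemma \ref{lem:fluct} show that the last term has norm $\lesssim r/N$.
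\end{proof}

\subsection{Base Case}\label{ss:base}

For $j=1$, the particles $u_n$ are independent with law $\pi^{(0)}$. Hence $\E\Phi=0$, and $\hatm^{(1)}$ and $\hC^{(1)}$ are unbiased. By Lemma \ref{lem:calc}(ii) and (iv), all three terms in \eqref{eq:Y} are $r$-tame. This proves \eqref{eq:F}, and Lemma \ref{lem:analysis} gives \eqref{eq:A}.

\subsection{Induction Step}\label{ss:ind}

Let $j\ge2$, and assume \eqref{eq:A} in cycle $j-1$. By Lemma \ref{lem:analysis}, it suffices to prove \eqref{eq:F} in cycle $j$. In this subsection $\mu,\Sigma,e,U,\hS$ carry the index $j-1$, and $m,C,\hatm,\hC$ carry the index $j$. We join the limiting Gaussian to the resampling distribution by the random path
\[
\pi_t=\Nc\bigl(\mu+te,\ (1-t)\Sigma+t\hS\bigr),\qquad0\le t\le1.
\]
Fix a vector $v$ and a symmetric matrix $B$, both deterministic, with $|v|\le1$ and $|B|_F\le1$. Since $\Psi(u)-m=A(u-\mu)+\psi_0(u)$, the nonlinear contributions to the forecast moments are integrals of the test function
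\begin{equation}\label{eq:f}
f(u)=\langle v,\psi_0(u)\rangle+\langle\Psi(u)-m,B(\Psi(u)-m)\rangle-\langle A(u-\mu),BA(u-\mu)\rangle.
\end{equation}
Its gradient is
\begin{equation}\label{eq:grad}
\nabla f=(D\psi)^\top w+2A^\top B\psi_0,\qquad\text{where }w=v+2B(\Psi-m).
\end{equation}
Our main task is to prove the \emph{weak error bound}
\begin{equation}\label{eq:weak}
\sup_{0\le t\le1}|\E\pi_t(f)-\pi_0(f)|\lesssim\kappa\beta.
\end{equation}
Below, $W$ may depend on $t$, $v$, and $B$, but the bounds on its moments do not.

\subsubsection{Smoothing Bounds}

Fix $t\in(0,1)$. Under (L), put $\tau=c_0(1-t)$ and $\theta=(1-t)^{-1}$, with $c_0$ from Lemma \ref{lem:limit}. Under (S), put $\tau=0$ and $\theta=1$. Let $P$ denote convolution with $\Nc(0,\tau\Xi)$. Since $(1-t)\Sigma\succeq\tau\Xi$, we can write
\[
\pi_t(\varphi)=\nu_t(P\varphi),\qquad\nu_t=\Nc\bigl(\mu+te,\ tUU^\top+(1-t)\Sigma-\tau\Xi\bigr).
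\]

\paragraph{Controlling the dependence of $\pi_t(\varphi)$ on $G$.}
Let $\varphi$ be a smooth deterministic scalar function whose derivatives have polynomial growth. The measure $\nu_t$ is the law of $\mu+te+\sqrt t\,Uz+z'$, where $z$ is standard Gaussian and $z'$ is an independent Gaussian whose law does not depend on $G$. Differentiating under the integral and applying Cauchy--Schwarz gives
\[
|\partial_g\pi_t(\varphi)|^2\le\nu_t(|\nabla P\varphi|^2)\,\bigl(|\partial_ge|^2+|\partial_gU|_F^2\bigr)\le\frac WN\,\nu_t(|\nabla P\varphi|^2)\,|g|^2,
\]
with $W$ independent of $\varphi$. Take the supremum over unit $g$ and then sum over components. For tensor-valued $\varphi$, this yields
\begin{equation}\label{eq:sens}
\sum_i|\partial_i\pi_t(\varphi)|_F^2\le\frac WN\,\nu_t\bigl(|\nabla P\varphi|_F^2\bigr).
\end{equation}

\paragraph{Controlling the derivatives of $Pf$.}
We claim that, pointwise on $\R^d$,
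\begin{equation}\label{eq:smooth}
|\nabla^2Pf|_F^2\lesssim\kappa^2\theta\,\bigl(1+P(|w|^2)\bigr),\qquad|\nabla^3Pf|_F^2\lesssim\kappa^2\theta^2\bigl(1+P(|w|^2)\bigr).
\end{equation}
Under (S), $P$ is the identity. Differentiating \eqref{eq:grad} gives
\begin{align*}
\nabla_{ab}f&=\langle w,\nabla_{ab}\psi\rangle+2\bigl((D\psi)^\top B\,D\Psi+A^\top B\,D\psi\bigr)_{ab},\\
\nabla_{abc}f&=\langle w,\nabla_{abc}\psi\rangle+2\langle B\nabla_a\Psi,\nabla_{bc}\psi\rangle+2\langle B\nabla_b\Psi,\nabla_{ac}\psi\rangle+2\langle B\nabla_c\Psi,\nabla_{ab}\psi\rangle.
\end{align*}
By (S), the terms containing $w$ have Frobenius norm at most $\kappa|w|$. The other terms have Frobenius norm $\lesssim\kappa$. For instance, $\sum_{a,b,c}\langle B\nabla_a\Psi,\nabla_{bc}\psi\rangle^2\le\kappa^2|B\,D\Psi|_F^2\lesssim\kappa^2$. This proves \eqref{eq:smooth} under (S).

Under (L), use an orthonormal basis in which $\Xi$ is diagonal, with entries $\lambda_1\le\dots\le\lambda_d$. For scalar $\varphi$, Gaussian integration by parts shows that $\sqrt{\tau\lambda_b}\,\nabla_bP\varphi(u)$ and $\tau\sqrt{\lambda_b\lambda_c}\,\nabla_{bc}P\varphi(u)$ are the inner products of $z\mapsto\varphi(u+\sqrt\tau\,\Xi^{1/2}z)$ with the Hermite polynomials $z_b$ and $z_bz_c-\mathbf 1\{b=c\}$. By Bessel's inequality,
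\begin{equation}\label{eq:bessel}
\sum_b\lambda_b(\nabla_bP\varphi)^2\le\frac{P(\varphi^2)}\tau,\qquad\sum_{b,c}\lambda_b\lambda_c(\nabla_{bc}P\varphi)^2\le\frac{2P(\varphi^2)}{\tau^2}.
\end{equation}
Recall that $D\psi=J\Xi$ with $|J|\le\kappa$. Set $h=J^\top w$ and $Q=2A^\top BJ$, so that $|h|\le\kappa|w|$ and $|Q|_F\lesssim\kappa$. By \eqref{eq:grad},
\[
\nabla_{ab}Pf=\lambda_a\nabla_bPh_a+\lambda_bPQ_{ab},\qquad\nabla_{abc}Pf=\lambda_a\nabla_{bc}Ph_a+\lambda_b\nabla_cPQ_{ab}.
\]
The left-hand sides are symmetric in their indices. At the cost of a factor of at most $6$, we may therefore sum their squares over $a\le b\le c$ only. For such indices,
\[
\lambda_a^2\le|\Xi|\lambda_b,\qquad\lambda_a^2\le\lambda_b\lambda_c,\qquad\lambda_b^2\le|\Xi|\lambda_c.
\]
Applying \eqref{eq:bessel} to each $h_a$ and each $Q_{ab}$ now gives
\[
|\nabla^2Pf|_F^2\lesssim\tau^{-1}P(|h|^2)+P(|Q|_F^2),\qquad|\nabla^3Pf|_F^2\lesssim\tau^{-2}P(|h|^2)+\tau^{-1}P(|Q|_F^2).
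\]
Since $\tau^{-1}\lesssim\theta$ and $\theta\ge1$, this proves \eqref{eq:smooth} under (L).

\subsubsection{Weak Error Bound}

We first prove \eqref{eq:weak} under the two conditions
\begin{equation}\label{eq:cond}
\pi_t(|w|^2)\le W,\qquad|\E\pi_t(\nabla f)|\lesssim\kappa(1+\beta),\qquad0<t<1,
\end{equation}
and then verify these conditions.

\paragraph{Controlling $\frac{d}{dt}\E\pi_t(f)$.}
By Jensen's inequality, \eqref{eq:smooth}, and \eqref{eq:cond}, we have $\E|\pi_t(\nabla^2f)|_F^2\lesssim\kappa^2\theta$. Combining this with the Poincar\'e inequality and \eqref{eq:sens}, applied to $\varphi=\nabla f$ and $\varphi=\nabla^2f$, we obtain
\[
\sd\bigl(\pi_t(\nabla f)\bigr)\lesssim\kappa\sqrt{\frac\theta N},\qquad\sd\bigl(\pi_t(\nabla^2f)\bigr)\lesssim\kappa\Bigl(\sqrt\theta\wedge\frac\theta{\sqrt N}\Bigr).
\]
The Gaussian interpolation formula \cite[Section 7.2]{Ve} reads
\[
\frac d{dt}\pi_t(f)=\langle e,\pi_t(\nabla f)\rangle+\frac12\langle\hS-\Sigma,\pi_t(\nabla^2f)\rangle.
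\]
To each term we apply the inequality $|\E\langle M_1,M_2\rangle|\le|\E M_1|_F|\E M_2|_F+\sd(M_1)\sd(M_2)$. The inductive hypothesis and Lemma \ref{lem:fluct} give
\[
|\E e|\lesssim\alpha,\qquad\sd(e)\lesssim\sqrt{r/N},\qquad|\E\hS-\Sigma|_F\lesssim\beta,\qquad\sd(\hS)\lesssim r/\sqrt N.
\]
Therefore
\[
\Bigl|\frac d{dt}\E\pi_t(f)\Bigr|\lesssim\kappa\Bigl[\alpha(1+\beta)+\frac{\sqrt{r\theta}}N+\beta\sqrt\theta+\frac r{\sqrt N}\Bigl(\sqrt\theta\wedge\frac\theta{\sqrt N}\Bigr)\Bigr].
\]
We have $\int_0^1\sqrt\theta\,dt\le2$. The integral of $\sqrt\theta\wedge(\theta/\sqrt N)$ equals $(2+\log N)/\sqrt N$ under (L) and $1/\sqrt N$ under (S). Finally, $\alpha(1+\beta)\lesssim\beta$ by \eqref{eq:basic}. Integrating in $t$ proves \eqref{eq:weak}.

\paragraph{Verifying \eqref{eq:cond}.}
If $B=0$, then $w=v$ and $|\nabla f|\lesssim\kappa$, so \eqref{eq:cond} holds. Since $\pi_0(\psi_0)=0$, taking the supremum over $v$ in \eqref{eq:weak} gives
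\begin{equation}\label{eq:psi}
\sup_{0\le t\le1}|\E\pi_t(\psi_0)|\lesssim\kappa\beta.
\end{equation}
By \eqref{eq:sens} and \eqref{eq:basic}, $\sum_i|\partial_i\pi_t(\psi_0)|^2\le Wr/N$. Pisier's inequality then gives $\|\pi_t(\psi_0)-\E\pi_t(\psi_0)\|_q\lesssim\sqrt{r/N}$. Since $\pi_t(\Psi)-m=tAe+\pi_t(\psi_0)$, we conclude that
\begin{equation}\label{eq:shift}
\|\pi_t(\Psi)-m\|_q\lesssim\sqrt{r/N}+\alpha\lesssim1.
\end{equation}
By continuity, this also holds at $t=1$.

Now let $B$ be arbitrary. The Poincar\'e inequality for $\pi_t$ gives $|\Cov_{\pi_t}(\Psi)|\lesssim|\Sigma|+|U|^2\le W$. Hence
\[
\pi_t\bigl(|B(\Psi-m)|^2\bigr)\le|B|_F^2\,|\Cov_{\pi_t}(\Psi)|+|\pi_t(\Psi)-m|^2\le W,
\]
which gives the first condition in \eqref{eq:cond}. The second follows from the first, \eqref{eq:grad}, and \eqref{eq:psi}. Thus \eqref{eq:weak} holds for all $v$ and $B$.

\subsubsection{Forecast Bound}

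\paragraph{Controlling $\E\hatm-m$.}
We have $\E\hatm-m=A\,\E e+\E\pi_1(\psi_0)$. By the inductive hypothesis and \eqref{eq:psi}, its norm is $\lesssim\alpha$.

\paragraph{Controlling $\E\hC-C$.}
Given the earlier cycles, the forecast particles are independent and identically distributed. Therefore $\E\hC=\E\Cov_{\pi_1}(\Psi)+\Xi$. Put $\zeta=\pi_1(\Psi)-m$, and take $v=0$ in \eqref{eq:f}. Then
\[
\bigl\langle B,\ \E\hC-C-A(\E\hS-\Sigma)A^\top\bigr\rangle=\E\pi_1(f)-\pi_0(f)+\E\langle Ae,BAe\rangle-\E\langle\zeta,B\zeta\rangle.
\]
The bounds on $\E e$ and $\sd(e)$, together with \eqref{eq:shift}, give $\E|e|^2+\E|\zeta|^2\lesssim r/N+\alpha^2\lesssim\alpha$. Using \eqref{eq:weak} and taking the supremum over $B$, we find
\[
\bigl|\E\hC-C-A(\E\hS-\Sigma)A^\top\bigr|_F\lesssim\alpha.
\]
The inductive hypothesis now yields $|\E\hC-C|\lesssim\alpha$ and $|\E\hC-C|_F\lesssim\beta$.

\paragraph{Controlling $Y$.}
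By \eqref{eq:X} and Lemma \ref{lem:calc}, both $X$ and $\Phi-\E\Phi$ are $r$-tame. So is $\E\Phi=(\E\pi_1(\psi_0))\,o^\top$, by \eqref{eq:psi} and $\kappa\beta\le\Theta$. Hence $Y$ is $r$-tame by \eqref{eq:Y}. This proves \eqref{eq:F} in cycle $j$ and completes the proof of Theorem \ref{thm:main}. \qed

\medskip
For the square-root update in Remark \ref{rem:sqrt}, delete the term containing $Z''$ from \eqref{eq:e}, and take $U^{(j)}=FR^{1/2}$. The matrix $R^{1/2}$ is tame, because it equals $(M^\top M)^{1/2}$ for the tame matrix $M$ obtained by stacking $R$ and $TR$. The rest of the proof is unchanged.

\section{Conclusions}\label{sec:concl}

We have extended the dimension-free error bounds for $\REnKF$ from linear to nonlinear dynamics. The extension costs one additional term, of order $\kappa r^{3/2}/N$ in the worst case, and this term is attained. It comes from a small loss of variance in many directions at once, which linear dynamics cannot transfer to the mean.

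Several questions remain open. Our bounds are for a finite horizon, and a version uniform in time would require a stability theory for \eqref{eq:gpf}. We do not know whether the logarithm in \eqref{eq:beta} is needed under (L); it affects the order of \eqref{eq:main} only when $N$ is below $r\log^2r$. It would also be useful to know whether a bias correction in the analysis step can restore the rate $\sqrt{r/N}$ for all $s$.

\begin{thebibliography}{99}

\bibitem{ABS} O. Al-Ghattas, J. Bao, and D. Sanz-Alonso, \emph{Ensemble Kalman filters with resampling}, SIAM/ASA J. Uncertain. Quantif., 12 (2024); arXiv:2308.08751.

\bibitem{AS} O. Al-Ghattas and D. Sanz-Alonso, \emph{Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization}, Inf. Inference, 13 (2024); arXiv:2208.03246.

\bibitem{AY} H. Araki and S. Yamagami, \emph{An inequality for Hilbert--Schmidt norm}, Comm. Math. Phys., 81 (1981), pp. 89--96.

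\bibitem{BBH} A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, \emph{Matrix concentration inequalities and free probability}, Invent. Math., 234 (2023), pp. 419--487.

\bibitem{CMSV} E. Calvello, P. Monmarch\'e, A. M. Stuart, and U. Vaes, \emph{Accuracy of the ensemble Kalman filter in the near-linear setting}, arXiv:2409.09800.

\bibitem{CRS} E. Calvello, S. Reich, and A. M. Stuart, \emph{Ensemble Kalman methods: a mean-field perspective}, Acta Numer., 34 (2025).

\bibitem{CHSV} J. A. Carrillo, F. Hoffmann, A. M. Stuart, and U. Vaes, \emph{The mean field ensemble Kalman filter: near-Gaussian setting}, arXiv:2212.13239.

\bibitem{CSW} X. Cheng, D. Sanz-Alonso, and N. Waniorek, \emph{Time-uniform accuracy of ensemble Kalman filters with localization}, arXiv:2609.23927.

\bibitem{DNR} P. Del Moral, B. Nasri, and B. R\'emillard, \emph{Fluctuations and long-time stability of multivariate ensemble Kalman filters}, arXiv:2601.17392.

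\bibitem{Ev} G. Evensen, \emph{Data Assimilation: The Ensemble Kalman Filter}, 2nd ed., Springer, 2009.

\bibitem{FB} R. Furrer and T. Bengtsson, \emph{Estimation of high-dimensional prior and posterior covariance matrices in Kalman filter variants}, J. Multivariate Anal., 98 (2007), pp. 227--255.

\bibitem{Ja} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{JBHM} F. J. N. Jorgensen, R. Baptista, F. Hoffmann, and Y. Marzouk, \emph{Quantitative Wasserstein propagation of chaos for transport ensemble filters}, arXiv:2606.25346.

\bibitem{KZ} V. Koltchinskii and M. Zhilova, \emph{Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency}, Ann. Statist., 49 (2021), pp. 2577--2610.

\bibitem{KM} E. Kwiatkowski and J. Mandel, \emph{Convergence of the square root ensemble Kalman filter in the large ensemble limit}, SIAM/ASA J. Uncertain. Quantif., 3 (2015), pp. 1--17.

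\bibitem{LMT} F. Le Gland, V. Monbet, and V.-D. Tran, \emph{Large sample asymptotics for the ensemble Kalman filter}, in The Oxford Handbook of Nonlinear Filtering, Oxford University Press, 2011.

\bibitem{MT} A. J. Majda and X. T. Tong, \emph{Performance of ensemble Kalman filters in large dimensions}, Comm. Pure Appl. Math., 71 (2018), pp. 892--937.

\bibitem{Pi} G. Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, in Probability and Analysis, Lecture Notes in Math. 1206, Springer, 1986, pp. 167--241.

\bibitem{Ru} S. Rubenthaler, \emph{An example of ensemble Kalman filter with resampling}, arXiv:2606.25539.

\bibitem{SW} D. Sanz-Alonso and N. Waniorek, \emph{Long-time accuracy of ensemble Kalman filters for chaotic and machine-learned dynamical systems}, arXiv:2412.14318.

\bibitem{Ti} M. K. Tippett, J. L. Anderson, C. H. Bishop, T. M. Hamill, and J. S. Whitaker, \emph{Ensemble square root filters}, Mon. Weather Rev., 131 (2003), pp. 1485--1490.

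\bibitem{Ve} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\end{thebibliography}

\appendix

\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
All constants in this proof are universal. The subscripts $x,1,2,3$ refer to the blocks $x,a_1,a_2,a_3$ of the state, and we put $\gamma=s\sqrt r/N$.

\emph{The model.} Take $Au=(0,0,a_1,0)$. We have
\[
\nabla\phi=\frac x\phi,\qquad\nabla^2\phi=\frac{I-\nabla\phi\nabla\phi^\top}\phi,\qquad
\nabla_{abc}\phi=-\frac{\nabla_{ab}\phi\nabla_c\phi+\nabla_{ac}\phi\nabla_b\phi+\nabla_{bc}\phi\nabla_a\phi}\phi.
\]
Since $\phi\ge\sqrt p$, these tensors have Frobenius norms at most $1$, $1$, and $3$. This gives (L) and (S) with constant $4\kappa$.

In every cycle, the $x$-components of the forecast particles are independent standard Gaussians, independent of all other components. In \eqref{eq:gpf}, the forecast covariance is therefore block diagonal between $x$ and $(a_1,a_2,a_3)$, and the innovations vanish. For $j\ge1$ the $x$-marginal of $\pi^{(j)}$ is $\Nc(0,\Sigma_x)$, and the analysis step leaves the other block unchanged. By the choice of $\rho$, the Poincar\'e inequality, and symmetry,
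\[
\mu_1^{(2)}=0,\qquad1\le\Sigma_{11}^{(2)}\le2,\qquad\Sigma_{23}^{(3)}=0.
\]

\emph{The $x$-block.} Fix a cycle, and regard $H$ and $\Lambda$ as acting on $\R^p$. The $x$-block of the algorithm is one cycle of $\REnKF$ on $\R^p$ with zero dynamics. Theorem \ref{thm:main} with $\kappa=0$ gives $\E|\hmu_x|^2\lesssim r/N$. Also, $\E|\hC_x|\lesssim1$, because $p<N$.

The sample mean $\bar\xi_x$ of the $x$-components of the forecast is independent of the whole matrix $\hC$. With $K=\sK(\hC_x)$, we have $\hmu_x=(I-KH)\bar\xi_x+K\bar\eta$. Given $\hC$, this is a centered Gaussian vector, and its variance in a unit direction $v$ is
\[
\frac{|v-H^\top K^\top v|^2+|K^\top v|^2}N\ge\frac1{2N}.
\]
It follows that
\begin{equation}\label{eq:low1}
\E|\hmu_x-\mu_x|\gtrsim\sqrt{r/N}.
\end{equation}

Let $\delta=\hC_x-I$. Each row of $\delta$ has mean square norm $(p+1)/(N-1)$. For polynomials of bounded degree in Gaussian variables, $L^q$ norms of any two fixed positive orders are comparable, by hypercontractivity \cite[Chapter 5]{Ja} and H\"older's inequality. Applying this to $|H\delta|_F^2$ and to the squared norm of one row gives
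\[
(\E|H\delta|_F)^2\gtrsim sr/N,\qquad(\E|\delta|^{1/2})^2\gtrsim\sqrt{r/N}.
\]
By \eqref{eq:first}, $|\delta|\le2(1+|\hC_x|)\,|\sC(\hC_x)-\Sigma_x|$. Conditional Jensen and Cauchy--Schwarz then give
\begin{equation}\label{eq:low2}
\E|\hS_x-\Sigma_x|\ge\E|\sC(\hC_x)-\Sigma_x|\ge\frac{(\E|\delta|^{1/2})^2}{2\,\E(1+|\hC_x|)}\gtrsim\sqrt{\frac rN}.
\end{equation}
Next apply \eqref{eq:second} with $C=I$, where $L_I\succeq I/2$. This gives
\begin{equation}\label{eq:deficit}
\Tr(\Sigma_x-\E\hS_x)\ge\frac14\,\E\frac{|H\delta|_F^2}{1+|\hC_x|}\ge\frac{(\E|H\delta|_F)^2}{4\,\E(1+|\hC_x|)}\gtrsim\frac{sr}N.
\end{equation}

Let $K_0$ be a large constant. If $s<K_0\sqrt N$, then $\gamma\le K_0\sqrt{r/N}$, and the theorem follows from \eqref{eq:low1} and \eqref{eq:low2}. From now on, assume $s\ge K_0\sqrt N$.

\emph{The mean at time two.} Let $\widehat\rho$ be the expectation of the integral of $\phi$ against $\Nc(\hmu_x^{(1)},\hS_x^{(1)})$. The analysis increment $\sK(\hC)(\bar\eta-H\bar\xi_x)$ has mean zero, so $\E\hmu_1^{(2)}=\kappa(\widehat\rho-\rho)$. By the Jensen and Poincar\'e inequalities,
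\[
\widehat\rho^{\,2}\le p+\Tr\E\hS_x^{(1)}+\E|\hmu_x^{(1)}|^2,\qquad\rho^2\ge p+\Tr\Sigma_x-1.
\]
With \eqref{eq:deficit}, this gives $\rho^2-\widehat\rho^{\,2}\ge c_1sr/N-c_2r/N-1$. Since $s\ge K_0$ and $sr/N\ge K_0^2$, the right-hand side is at least $c_1sr/(2N)$ when $K_0$ is large enough. Then $\widehat\rho\le\rho\le\sqrt{2p}$, and dividing by $\rho+\widehat\rho$ gives
\begin{equation}\label{eq:low3}
-\E\hmu_1^{(2)}\gtrsim\kappa\gamma.
\end{equation}
Together with \eqref{eq:low1}, this proves the bound for the mean.

\emph{The covariance at time three.} Assume $\kappa\gamma\le1$. If $a$ is Gaussian with mean $m$ and variance $\sigma$, then $\Cov(a,\cos a)=-h(\sigma)\sin m$, where $h(\sigma)=\sigma e^{-\sigma/2}$. The function $h$ is bounded and Lipschitz on $[0,\infty)$, and $|\sin m-m|\le m^2$. Theorem \ref{thm:main}, applied under (S) at time two, therefore gives
\[
\E\hC_{23}^{(3)}=-\kappa\,\E\bigl[h(\hS_{11}^{(2)})\sin\hmu_1^{(2)}\bigr]=-\kappa\,h(\Sigma_{11}^{(2)})\,\E\hmu_1^{(2)}+O\bigl(r/N+\kappa^3\gamma^2\bigr).
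\]
The matrix $\E\hC^{(3)}$ is block diagonal, so $\sC$ does not change its $(a_2,a_3)$ entry. By \eqref{eq:jensen} and \eqref{eq:low3},
\[
\E\hS_{23}^{(3)}-\Sigma_{23}^{(3)}\ge c_3\kappa^2\gamma-c_4\bigl(r/N+\kappa^3\gamma^2\bigr).
\]
If $\kappa\gamma\le c_3/(2c_4)$, it follows that $\kappa^2\gamma\lesssim\E|\hS^{(3)}-\Sigma^{(3)}|+r/N$. Since $r/N\le\sqrt{r/N}$, the proof is completed by \eqref{eq:low2}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lip}]
Let the state be $(x,x',M,a)\in\R^p\times\R^p\times\R^{p\times p}\times\R$, with the Frobenius norm on the matrix block. Take $\mu^{(0)}=0$ and $\Sigma^{(0)}=\operatorname{diag}(I/p,I/p,0,1)$. Let $\chi$ be the projection onto the unit ball of $\R^p$, and let $d_N(M)$ be the Frobenius distance from $M$ to the matrices of rank at most $N$. The map
\[
\Psi(x,x',M,a)=\bigl(0,\ 0,\ \chi(x)\chi(x')^\top,\ d_N(M)\bigr)
\]
is $\sqrt2$-Lipschitz. Since $H=0$, the analysis step has no effect.

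The particles resampled in the second cycle lie in the affine hull of the first forecast ensemble. Their matrix blocks are combinations of $N$ matrices of rank one. Hence the last coordinate of $\hmu^{(2)}$ is zero almost surely.

Under $\pi^{(1)}$, the entries of $M$ are independent with law $\Nc(0,\sigma_p^2/p^2)$, where $\sigma_p=\E|\chi(x)|^2\to1$ as $p\to\infty$. Thus the mean of $|M|_F$ tends to $1$, while the mean of $|M|$ is at most $2/\sqrt p$. Since $d_N(M)\ge|M|_F-\sqrt N|M|$, the last coordinate of $\mu^{(2)}$ exceeds $1/2$ when $p$ is large.
\end{proof}

\section{Technical Results}

\subsection{Background Results}

\begin{theorem}[Gaussian Inequalities]\label{thm:gauss}
Let $G$ and $G'$ be independent standard Gaussian vectors. Let $M=M(G)$ be locally Lipschitz with polynomial growth, taking values in a finite-dimensional space.
\begin{enumerate}
\item[(i)] (Pisier's inequality \cite[Theorem 2.2]{Pi}.) For every norm $|\cdot|_*$ and every $q\ge1$,
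\[
\E|M-\E M|_*^q\le(\pi/2)^q\,\E|\partial_{G'}M(G)|_*^q.
\]
\item[(ii)] (Poincar\'e inequality.) $\sd(M)^2\le\E\sum_i|\partial_iM|_F^2$.
\item[(iii)] (Concentration.) If $M$ is scalar and $L$-Lipschitz, then $\E e^{t(M-\E M)}\le e^{t^2L^2/2}$ for all $t\in\R$.
\end{enumerate}
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.2 and (1.11)]{BBH}}]\label{thm:BBH}
Let $S_i$ be deterministic symmetric $D\times D$ matrices, and let $g_i$ be independent standard Gaussians. For a universal constant $c$,
\[
\E\Bigl|\sum_ig_iS_i\Bigr|\le c\,\Bigl|\sum_iS_i^2\Bigr|^{1/2}+c\,(\log D)^{3/2}\sup_{|a|=1}\Bigl|\sum_ia_iS_i\Bigr|_F.
\]
\end{theorem}

\begin{lemma}[{\cite{AY}}]\label{lem:AY}
For matrices $M_1$ and $M_2$ of the same size,
\[
|(M_1^\top M_1)^{1/2}-(M_2^\top M_2)^{1/2}|_F\le\sqrt2\,|M_1-M_2|_F.
\]
\end{lemma}

\subsection{Auxiliary Lemmas}

The first lemma collects standard identities; related estimates appear in \cite{KM}.

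\begin{lemma}[Covariance Update]\label{lem:update}
Let $C=FF^\top$ and $L_C=(I+C\Lambda)^{-1}$. Then
\[
\sC(C)=L_CC=F(I+F^\top\Lambda F)^{-1}F^\top,\qquad\sK(C)=\sC(C)H^\top\Gamma^{-1},
\]
and
\begin{equation}\label{eq:sandwich}
\frac C{1+|C||\Lambda|}\preceq\sC(C)\preceq C,\qquad\frac\Lambda{1+|C||\Lambda|}\preceq\Lambda L_C\preceq\Lambda,\qquad|L_C|\le1+|C||\Lambda|.
\end{equation}
If also $C'\succeq0$ and $\delta=C'-C$, then
\begin{align}
\sC(C')-\sC(C)&=L_{C'}\,\delta\,L_C^\top\label{eq:first}\\
&=L_C\,\delta\,L_C^\top-L_C\,\delta\,(\Lambda L_{C'})\,\delta\,L_C^\top.\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
The formulas for $\sC$ and $\sK$ are forms of the Woodbury identity. For \eqref{eq:sandwich}, take $F=C^{1/2}$, and use
\[
\Lambda L_C=\Lambda^{1/2}(I+\Lambda^{1/2}C\Lambda^{1/2})^{-1}\Lambda^{1/2},\qquad L_C=I-\sC(C)\Lambda.
\]
By symmetry $\sC(C)=CL_C^\top$, so
\[
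\sC(C')-\sC(C)=L_{C'}\bigl[C'(I+\Lambda C)-(I+C'\Lambda)C\bigr]L_C^\top,
\]
which is \eqref{eq:first}. Substituting $L_{C'}=L_C-L_C\delta\Lambda L_{C'}$ gives \eqref{eq:second}.
\end{proof}

The second lemma removes the ambient dimension from Theorem \ref{thm:BBH} in the case that we need.

\begin{lemma}[Dimension-Free Norm Bound]\label{lem:matrix}
Let $S=\sum_ig_iS_i$ be as in Theorem \ref{thm:BBH}, and put $\mathcal V=\sum_iS_i^2$. Suppose that, for some $r\ge1$,
\[
|\mathcal V|\le r,\qquad\Tr\mathcal V\le r^2,\qquad\Bigl|\sum_ia_iS_i\Bigr|_F\le|a|\quad\text{for all }a.
\]
Then $\|S\|_q\le c_q\sqrt r$, where $c_q$ depends only on $q$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the spectral projection of $\mathcal V$ onto the eigenvalues larger than $1$, and let $Q=I-\Pi$. Then $\Pi$ has rank at most $r^2$, and $|S|\le|\Pi S\Pi|+2|QS|$. Theorem \ref{thm:BBH}, applied on the range of $\Pi$, gives
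\[
\E|\Pi S\Pi|\le c\sqrt r+c(\log r^2)^{3/2}\le c'\sqrt r.
\]
For the other term, $|QS|^2=|SQS|$ and $0\preceq\E[SQS]\preceq\mathcal V$. Moreover, $SQS=\sum_{i,l}g_ig_lS_iQS_l$ is a Gaussian quadratic form, so
\[
\sd(SQS)^2\le2\sum_{i,l}|S_iQS_l|_F^2=2\Tr(Q\mathcal VQ\mathcal V)\le2\Tr\mathcal V\le2r^2.
\]
Hence $\E|QS|^2\le(1+\sqrt2)r$, and the claim holds for $q=1$. Since $|S|$ is a $1$-Lipschitz function of $g$, Gaussian concentration gives the claim for every $q$.
\end{proof}

\end{document}
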